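# Representation Gap of Convolutional Diffusion Models: Sharp Scaling Laws from the Geometry of Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

The representation gap measures how far typical data lie from the outputs of a trained generative model. Its known scaling law covers models that augment their training set by a symmetry group. For images this explains little, because pixel translations form a finite group and remove no dimension. We determine the law for convolutional diffusion models trained to the exact minimum of their loss. With $n$ i.i.d. images of $N$ pixels, the gap per pixel has order $(nN)^{-2/d}$, where $d$ is the dimension of the data inside one receptive field. The constants do not depend on $n$ or $N$, so the law holds even for one training image. We then determine the exponent for optimally chosen datasets when the data fill the pixel cube. The intrinsic dimension drops to the number of channels, whatever the receptive field, apart from two grayscale cases that we compute exactly. Thus i.i.d. and optimal datasets, which scale alike under equivariance, have different exponents under locality. Finally, for weakly dependent data, the i.i.d. exponent also governs the error of the DDIM sampler, far below the noise level at which patches are memorized.

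## 1 Introduction

An unconstrained diffusion model that minimizes its training loss can only reproduce its training set. Perera et al. (2026) quantify what an architecture adds through the *representation gap*, the mean squared distance from a test sample to the set $\Omega_f$ of possible outputs. For a model equivariant under a group $G$, they identify $\Omega_f$ with the orbit $G(\mathbb D)$ of the dataset. They obtain a gap of order $n^{-2/\dim(\Omega/G)}$, where $\Omega$ is the data manifold, for both i.i.d. and optimal datasets.

This mechanism cannot account for convolutional networks, since a finite translation group leaves the dimension unchanged. Kamb and Ganguli (2025) showed that the missing ingredient is locality. They computed the loss minimizer among local, translation-equivariant denoisers and found that it predicts individual outputs of trained convolutional networks. The prediction space of this model is not an orbit. It is cut out by coupled nearest-neighbor conditions, one per pixel, and quantization theory does not apply to it.

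We determine how well this prediction space covers the data. Our contributions are the following.

**We prove that the intrinsic dimension of a convolutional model is the dimension of one patch.** The upper and lower bounds match up to constants, uniformly in the number and size of the images. They need no mixing assumption.

**We determine the exponent for optimal datasets.** For color images that fill the pixel cube and a $5\times5$ receptive field, the intrinsic dimension is $75$ with i.i.d. data and $3$ with optimal data.

**We show that the i.i.d. law also describes typical samples.** For weakly dependent data, the exact minimizer approximates the data distribution from a single large image.

## 2 Related work

**Geometric perspective on generalization.** Perera et al. (2026) reduce the representation gap to quantization on a quotient manifold (Zador, 1982; Graf and Luschgy, 2000). We keep their definitions of the prediction space and of the random and optimal gaps. In kernel regression, Favero et al. (2021) found that the filter size controls the learning-curve exponent. Our i.i.d. law is a generative counterpart.

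**Local diffusion models.** The model we study is the equivariant local score machine of Kamb and Ganguli (2025); see also Niedoba et al. (2025). Kamb and Ganguli describe its outputs as locally consistent patch mosaics, assuming that the trajectory and its derivative converge. They do not study how such mosaics cover the data. Hunt et al. (2026) locate the noise level at which the posterior over training patches collapses. Our gap theorems concern what the model can generate after this collapse.

**Statistical guarantees.** Gottwald et al. (2025) prove dimension-independent upper bounds for localized networks of controlled complexity with early stopping. Xi (2026) bounds local sampling errors uniformly in the image size, given bounds on the score error and its propagation. Both express the Jacobian of the score through posterior covariances, as we do in Appendix E. Our results concern the unregularized minimizer and include lower bounds. Single-image diffusion is used in practice (Kulikov et al., 2023; Qiu et al., 2026), and Levina and Bickel (2006) studied sequential patch resampling from one image.

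**Scaling laws and data selection.** Sorscher et al. (2022) showed that data pruning can improve scaling laws in classification. The optimal gap is also a teaching problem in the sense of Goldman and Kearns (1995). Our construction borrows its product budget from sparse grids (Smolyak, 1963).

## 3 An illustrative example

Consider square grayscale images with $N$ independent uniform pixels. We normalize the representation gap per pixel.

**Definition 1 (Representation gap).** For a test image $X$ drawn from the data distribution on $\Omega$,
$$\mathcal R(\Omega,\Omega_f)=\frac1N\,\mathbb E_X\inf_{y\in\Omega_f}|X-y|^2 .$$
We write $\mathcal R_n$ for the gap of the model trained on $n$ i.i.d. images, and $\mathcal R_n^*$ for the infimum over all $\mathbb D\in\Omega^n$.

A model that outputs the translates of its training images has at most $m=nN$ outputs. A ball of radius $t\sqrt N$ has volume at most $(\sqrt{2\pi e}\,t)^N$, so the gap of this model is at least $(2m)^{-2/N}/(4\pi e)$. It needs exponentially many images to make the gap small.

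Now give the model a $5\times5$ receptive field. An image is a stable output if each of its pixels equals the center of the training patch nearest to the surrounding window. A typical window of a test image is within distance of order $m^{-1/25}$ of a training patch. Copying the centers of these patches does not generally produce an output, because it changes the windows and hence their nearest patches. We show that the $N$ conditions can nevertheless be met simultaneously at the same scale.

A designed dataset can do better. The model copies only the center of a patch, so the Voronoi cells of the training patches need only be thin in one direction. The obstacle is that each designed patch brings $24$ shifted copies into the dataset, and these tend to create cells that are thin in the wrong directions. The optimal exponent measures the cost of this interference.

**Theorem 1 (Representation gap of a convolutional model, informal statement).** *See Theorems 3 and 4. Uniformly in $n$ and $N$,*
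$$\mathbb E\,\mathcal R_n\asymp m^{-2/d},\qquad \mathcal R_n^*=m^{-2/d^*+o(1)} .$$
*In the example above, $d=25$ and $d^*=1$. With a $3\times3$ receptive field, $d=9$ and $d^*=8/7$.*

## 4 Theoretical results

### 4.1 Preliminaries

An image assigns a pixel in $\mathbb R^\nu$ to each site of $\Lambda=(\mathbb Z/L\mathbb Z)^k$, and $N=L^k$. The receptive field is $W=\{-r,\dots,r\}^k$, with $r\ge1$, $w=|W|$ and $L\ge4r+1$. The patch of $y$ at site $i$ is $P_iy=(y_{i+j})_{j\in W}$, and the center of a patch $u$ is $u_0$. A dataset of $n$ images has $m=nN$ training patches, counted with multiplicity.

A convolutional denoiser has the form $f(y,\sigma)_i=g_\sigma(P_iy)$, with $g_\sigma$ arbitrary. Its loss is $\sum_{x\in\mathbb D}\mathbb E|f(x+\sigma\eta,\sigma)-x|^2$, where $\eta$ is standard Gaussian. The minimizer is the posterior mean (Kamb and Ganguli, 2025)
$$g_\sigma(u)=\frac{\sum_\varphi\varphi_0\,e^{-|u-\varphi|^2/2\sigma^2}}{\sum_\varphi e^{-|u-\varphi|^2/2\sigma^2}},\tag{1}$$
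where $\varphi$ ranges over the training patches. We write the DDIM sampler (Song et al., 2021) in terms of the noise level (Karras et al., 2022):
$$\sigma\frac{dy_\sigma}{d\sigma}=y_\sigma-f(y_\sigma,\sigma),\qquad y_T=T\eta .\tag{2}$$
The prediction space $\Omega_f$ is the set of limits $\lim_{\sigma\to0}y_\sigma$, over all seeds for which the limit exists.

### 4.2 Prediction space of a convolutional model

Call $y$ a *stable mosaic* if, for every $i$, every training patch nearest to $P_iy$ has center $y_i$. Training images are stable mosaics. Let $\Sigma$ be the set of patches $u$ such that $u_0$ lies in the convex hull of the centers of the training patches nearest to $u$.

The next statement is a two-sided variant of Theorem 4.1 of Kamb and Ganguli (2025).

**Theorem 2 (Prediction space).** *Every stable mosaic belongs to $\Omega_f$ and is generated with positive probability. Conversely, every $y\in\Omega_f$ satisfies $P_iy\in\Sigma$ for all $i$.*

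*Proof.* In the time $\tau=\log(T/\sigma)$, Eq. 2 reads $\dot y=f-y$.

Let $y$ be a stable mosaic. On a small closed ball around $y$, Eq. 1 gives $|f(\cdot,\sigma)-y|=O(e^{-\gamma/\sigma^2})$ for some $\gamma>0$. Below some level $\sigma_0$, the ball is therefore forward invariant and its trajectories converge to $y$. The flow from $T$ to $\sigma_0$ is a homeomorphism, because $f$ is smooth and bounded. Hence a nonempty open set of seeds generates $y$.

Conversely, suppose that $y_\sigma\to y$. The weights in Eq. 1 of the patches that are not nearest to $P_iy$ tend to zero. So $f(y_\sigma,\sigma)_i$ approaches the convex hull in question. Since $y_i(\tau)=e^{-\tau}y_i(0)+\int_0^\tau e^{s-\tau}f_i\,ds$, the limit lies in that hull. ∎

Each pixel lies in $w$ windows. Every image $x$ therefore satisfies
$$\operatorname{dist}(x,\Omega_f)^2\ge\frac1w\sum_{i\in\Lambda}\operatorname{dist}(P_ix,\Sigma)^2.\tag{3}$$
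Our lower bounds use only Eq. 3, and our upper bounds construct stable mosaics. They remain true if $\Omega_f$ is restricted to outputs of positive probability.

### 4.3 Representation gap for i.i.d. datasets

We use a version of the manifold hypothesis that remains meaningful as the image grows. Let $X=\Phi(Z)$, with latent variables $Z\in[0,1]^J$. Put $\Omega=\Phi([0,1]^J)$ and $\Phi_i=P_i\circ\Phi$. For an integer $A\ge2$ and a number $d\ge1$, assume the following.

- **(H1) Locality.** The map $\Phi_i$ is $A$-Lipschitz, is bounded by $A$, and depends only on a set $U_i$ of at most $A$ latents. The sets $U_i$ are distinct. Each latent lies in at least one and at most $A$ of them.
- **(H2) Nondegeneracy.** Suppose $z,z'$ differ only in coordinate $j$, by $t\le1/A$, and put $v_i=\Phi_i(z')-\Phi_i(z)$. If $j\in U_i$, then $|v_i|\ge t/A$, and $|v_i-v_{i'}|\ge t/A$ for all $i'\ne i$.
- **(H3) Patch dimension.** The image $\mu$ of Lebesgue measure under $\Phi_i$ does not depend on $i$. It satisfies $s^d/A\le\mu(B(u,s))\le As^d$ for $u\in\operatorname{supp}\mu$ and $s\le1$.
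- **(H4) Density.** $Z$ has a positive density, which changes by a factor at most $A$ when one coordinate is changed.

The identity map satisfies (H1)–(H3) with $d=\nu w$. So does a convolutional decoder $X_i=\sum_{v\in V}a_vZ_{i+v}$ with linearly independent $a_v\in\mathbb R^\nu$, for large $L$, and so do its $C^1$-small convolutional perturbations with the same stencil. There $\Omega$ has dimension $N$, while $d=|W+V|$. Assumption (H4) allows Gibbs fields with bounded finite-range interactions at any positive temperature, and finite mixtures of them.

**Theorem 3 (Random representation gap).** *Assume (H1)–(H4). There are $c,C>0$, depending only on $A,d,w$, such that for all $n\ge1$, all $N$ and every $x\in\Omega$,*
$$c\,(nN)^{-2/d}\le\frac1N\,\mathbb E_{\mathbb D}\operatorname{dist}(x,\Omega_f)^2\le C\,(nN)^{-2/d}.$$
*In particular, $\mathbb E\,\mathcal R_n\asymp(nN)^{-2/d}$.*

*Proof outline (full proof in Appendix C).* We perturb the latents of $x$ one at a time, so that each completed window lands next to an isolated training patch. Such an image lies next to a stable mosaic. The probability that $K$ candidate perturbations all fail is $O(e^{-cK})$. This is small enough for a union bound over earlier choices in the neighborhood, so no independence between windows is needed. For the lower bound, a positive fraction of the windows of $x$ lie, on average, at distance of order $m^{-1/d}$ from $\Sigma$. ∎

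Locality thus sets the exponent, while weight sharing multiplies the sample size by $N$. For fixed $n$, the gap decreases as the images grow.

### 4.4 Representation gap for optimal datasets

Let $\kappa=(r+1)^k$ and
$$d^*=\max\Big\{\nu,\ \frac{2\nu\kappa}{2+\nu(w-\kappa)}\Big\}.\tag{4}$$

**Theorem 4 (Optimal representation gap).** *Let $\Omega=[0,1]^{\nu N}$, with a density satisfying (H4). There are $c,C>0$, depending only on $A,k,r,\nu$, such that for all $n\ge1$ and all $N$,*
$$c\,m^{-2/d^*}\le\mathcal R_n^*\le C\,m^{-2/d^*}(\log m)^{5\nu w}.$$

*Proof outline (full proof in Appendix D).* We allow a training pixel to carry fine binary digits only when all pixels outside its window are dark. A window cannot see this restriction on its own center, so the center behaves as a free coordinate. Patches with several finely resolved pixels are nearest neighbors only on a small volume, which lets us cap the total number of digits. For the lower bound, we project the dataset onto the intersection of several windows and use the convexity underlying nearest-neighbor maps. ∎

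On the pixel cube, Theorems 3 and 4 give these intrinsic dimensions.

| Data | i.i.d. dimension $d$ | Optimal dimension $d^*$ |
|---|---|---|
| One-channel signals ($k=1$) | $2r+1$ | $2(r+1)/(r+2)$ |
| Grayscale images, $3\times3$ window | $9$ | $8/7$ |
| All other cases | $\nu(2r+1)^k$ | $\nu$ |

We always have $d^*<d$. No constant rescaling of the sample size can therefore make i.i.d. data match optimal data.

### 4.5 Comparison with generalization error

A small gap does not imply that typical outputs follow the data distribution. We now control these outputs under weak dependence. Let $\nu=1$, $\Omega=[0,1]^N$, and
$$p(x)\propto\exp\Big(-\sum_{i\in\Lambda}\big[H_1(x_i)+H(x_{i+V})\big]\Big).\tag{5}$$
Here $V\subset\mathbb Z^k$ is finite, $L>\operatorname{diam}V$, the functions $H_1,H$ are Lipschitz, and $|V|^2(\max H-\min H)\le1$. The patch dimension is $d=w$.

Let $f^\infty$ be the convolutional denoiser trained on $p$ itself. Let $y^\infty_\sigma$ be its trajectory from the same seed as $y_\sigma$.

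**Theorem 5 (Sampling error).** *Let $T\ge1$ and let $\mathbb D$ be i.i.d. There is an image $X^*\sim p$, coupled to the seed and independent of $\mathbb D$, such that with probability at least $1-C_r/m$, for all $\sigma\in(0,1]$,*
$$\|y_\sigma-y_\sigma^\infty\|_\infty\le C_r\,m^{-1/w}(\log m)^2\log(e/\sigma),$$
$$\|y^\infty_\sigma-X^*\|_\infty\le C\big(e^{-cr}+T^{-1}+\sigma\sqrt{\log m}\big).$$
*The constants $c,C$ depend only on $k,V,H_1,H$, and $C_r$ depends also on $r$.*

*Proof outline (full proof in Appendix E).* The population flows are stable in the maximum norm, uniformly in $N$. On a region that contains the trajectory, $f$ and $f^\infty$ differ by $O(m^{-1/w}\log^2m)$ at every noise level. ∎

One may take $\sigma=m^{-100}$, far below the typical spacing $m^{-1/w}$ of the training patches. With this choice and $n=1$, the error $\|y_\sigma-X^*\|_\infty$ vanishes in probability as $N\to\infty$ and then $r,T\to\infty$. The first inequality also shows that models trained on independent datasets map one seed to nearly the same image, a phenomenon observed by Kadkhodaie et al. (2024).

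## 5 Conclusion

Locality removes the dependence of the intrinsic dimension on the image size. With i.i.d. data, the dimension that remains is that of one patch. With optimal data on the pixel cube, it is that of one pixel, apart from two explicit cases. The intrinsic dimension of a convolutional model therefore depends on how the data are selected, as well as on the data geometry and the architecture.

## References

- A. Favero, F. Cagnetta, M. Wyart. Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. NeurIPS, 2021.
- H.-O. Georgii. *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter, 2011.
- S. Goldman, M. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.*, 1995.
- G. Gottwald, S. Liu, Y. Marzouk, S. Reich, X. Tong. Localized diffusion models. arXiv:2505.04417, 2025.
- S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
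- H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.
- Z. Kadkhodaie, F. Guth, E. Simoncelli, S. Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. ICLR, 2024.
- M. Kamb, S. Ganguli. An analytic theory of creativity in convolutional diffusion models. ICML, 2025.
- T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.
- V. Kulikov, S. Yadin, M. Kleiner, T. Michaeli. SinDDM: A single image denoising diffusion model. ICML, 2023.
- E. Levina, P. Bickel. Texture synthesis and nonparametric resampling of random fields. *Ann. Statist.*, 2006.
- M. Niedoba, B. Zwartsenberg, K. Murphy, F. Wood. Towards a mechanistic explanation of diffusion model generalization. ICML, 2025.
- D. Perera, V. Moura, L. I. Alves dos Santos, M. F. C. Haddad, F. Figueiredo. Representation gap: Explaining the unreasonable effectiveness of neural networks from a geometric perspective. arXiv:2605.21692, 2026.
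- H. Qiu, K. Kutulakos, D. Lindell. Efficient and training-free single-image diffusion models. arXiv:2606.04299, 2026.
- S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.
- J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.
- B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, A. Morcos. Beyond neural scaling laws: Beating power law scaling via data pruning. NeurIPS, 2022.
- W. Xi. When do local score models extrapolate across size? A diagnostic theory and benchmark. arXiv:2606.09705, 2026.
- P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory*, 1982.

## Appendix A. Notations

For vectors, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. For sites, $|i-j|$ is the distance in the maximum norm. Balls are closed. The constants $c,C>0$ may change between lines and never depend on $n$ or $N$. Auxiliary notation is local to each appendix.

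## Appendix B. Preliminaries

Besides the Chernoff and Bernstein inequalities, we use two known facts, both only in Appendix E.

**Probability flow** (see Karras et al., 2022). Let $X$ be bounded and independent of $\eta$. Run the differential equation in Eq. 2 with the denoiser $\mathbb E[X\mid X+\sigma\eta=y]$, starting from $X+T\eta$. Then its state at level $\sigma$ has the law of $X+\sigma\eta$.

**Dobrushin comparison** (Georgii, 2011, Proposition 8.8 and Theorem 8.20). Consider two measures obtained from Eq. 5 by reweighting or conditioning individual pixels. Suppose these modifications agree outside a set $S$ of sites. Then their marginals on any set $E$ differ in total variation by at most $2|E|\theta^{\operatorname{dist}(E,S)}$, where $\theta<1$ depends only on $V$. The theorem applies because our bound on $H$ makes the Dobrushin coefficient at most $1/2$, whatever the single-site factors.

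## Appendix C. Random representation gap

Put $h=m^{-1/d}$. Index the training patches as $\varphi^a$, where $a$ is a pair (image, site). Let $U_a$ be the latent set of that site in that image. Two indices *overlap* if their latent sets meet. Each index overlaps at most $A^2$ indices, itself included.

All balls below are centered on $\operatorname{supp}\mu$, which contains every patch of every image in $\Omega$.

### C.1 Probabilities of small balls

**Lemma 1.** *Let $B,B'$ be balls of radius $s\le1$, and let $a\ne b$.*

1. *Given the latents outside $U_a$, the probability that $\varphi^a\in B$ lies in $[cs^d,Cs^d]$.*
2. *Given the latents outside $U_a\cup U_b$, the probability that $\varphi^a\in B$ and $\varphi^b\in B'$ is at most $Cs^{d+1}$.*

*Proof.* By (H4), the conditional density of any $l$ latents given the others lies in $[A^{-l},A^l]$. Together with (H3), this gives the first claim.

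For the second, $U_a\ne U_b$, so by symmetry there is a latent $j\in U_b\setminus U_a$. Fix all other latents. By (H2), applied on intervals of length $1/A$, the values of this latent for which $\varphi^b\in B'$ have measure at most $Cs$. Integrate over it, then apply the first claim to $a$. ∎

By successive conditioning, these upper bounds multiply for events with disjoint latent sets.

### C.2 Lower bound in Theorem 3

Fix $x=\Phi(z)$. Let $t=\delta h$, where $\delta$ is a small constant, and put $\varepsilon=1/(3A\sqrt w)$.

For any site $i$, move one latent in $U_i$ by $t$, staying in $[0,1]$. By (H1) and (H2), the resulting image $x'\in\Omega$ satisfies, for some $l\in i+W$,
$$|x'_l-x_l|\ge3\varepsilon t,\qquad |P_lx'-P_lx|\le At .$$
Every window contains a site $l$ that admits such an $x'$. There are thus at least $N/w$ such sites.

Fix one of them. Let $N_1$ and $N_2$ count the training patches in $B(P_lx',\varepsilon t)$ and in the larger ball $B(P_lx,(A+1)t)$. Apply Lemma 1 separately to non-overlapping and overlapping pairs:
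$$\mathbb P(N_1=N_2=1)\ge\mathbb EN_1-\mathbb E[N_2(N_2-1)]\ge c\delta^d-C\delta^{2d}-C\delta^{d+1}.$$
This is a positive constant once $\delta$ is fixed small enough.

On this event, let $\varphi$ be the patch in question, and let $|u-P_lx|<\varepsilon t$. Then $|u-\varphi|\le(A+2\varepsilon)t$. Every other training patch is farther than $(A+1-\varepsilon)t$ from $u$, so $\varphi$ is the unique nearest patch. Moreover, $|u_0-\varphi_0|\ge\varepsilon t$, so $u\notin\Sigma$.

Hence $\mathbb E\operatorname{dist}(P_lx,\Sigma)^2\ge ch^2$ for at least $N/w$ sites, and Eq. 3 gives the lower bound. ∎

### C.3 Anchored patches

Put $s=\delta h$, for a new small constant $\delta$, and $\Gamma=1+2\sqrt w$. A patch $u$ is *anchored* if $B(u,s)$ contains a training patch and $B(u,\Gamma s)$ contains no other.

**Lemma 2.** *If every patch of $x'$ is anchored, there is a stable mosaic $y$ with $|y_i-x'_i|\le s$ for all $i$.*

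*Proof.* Let $y_i$ be the center of the training patch that anchors $P_ix'$. Then $|y_i-x_i'|\le s$, so $|P_iy-P_ix'|\le\sqrt w\,s$. The anchoring patch is within $(1+\sqrt w)s$ of $P_iy$. All others are strictly farther than $(\Gamma-\sqrt w)s=(1+\sqrt w)s$. ∎

**Lemma 3.** *Fix $\delta$ small enough. Consider a deterministic array of points of $\operatorname{supp}\mu$, with $K\le h^{-1/2}$ rows and $q\le A$ columns, whose pairwise distances exceed $2\Gamma s$. With probability at least $1-Ce^{-cK}$, some row consists entirely of anchored points.*

*Proof.* Each point has a small ball of radius $s$ and a large ball of radius $\Gamma s$. The large balls are disjoint.

*Step 1: many rows are full.* Call a row *full* if each of its small balls contains a training patch. Choose $m'\ge m/A^2$ pairwise non-overlapping indices and reveal their patches in turn. Given the past, each patch falls in each small ball with probability at least $cs^d$. By thinning, we can give these indices i.i.d. labels. A label is either empty or names a small ball that contains the patch, and each ball is named with probability exactly $cs^d$.

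Use only an independent Poisson number of labels, with mean $m'/2$. This number exceeds $m'$ with probability at most $e^{-cm}$. The Poissonized counts of the balls are independent, and each is positive with probability at least $c_1\delta^d$. Here $c_1$ does not depend on $\delta$.

Put $\beta=(c_1\delta^d)^q$. By Chernoff's inequality, at least $\beta K/2$ rows are full, except with probability $e^{-cm}+e^{-\beta K/8}$.

*Step 2: few rows contain a collision.* A *collision* is a pair of distinct overlapping indices whose patches both lie in the union of the large balls. There are at most $Cm$ overlapping pairs. By Lemma 1, the probability of finding $t$ collisions with mutually disjoint latent sets is at most
$$\frac{(CmK^2s^{d+1})^t}{t!}\le\frac{C^t}{t!},$$
because $K^2h\le1$.

If there is no such family, every collision shares a latent with a maximal family of at most $t-1$ collisions. Then at most $C_2(t-1)$ indices take part in collisions, where $C_2$ depends only on $A$. Take $t=\lceil\beta K/(4C_2)\rceil$. Except with probability $Ce^{-cK}$, fewer than $\beta K/4$ rows have a colliding patch in their large balls.

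*Step 3: few rows are crowded.* Call a row *crowded* if its large balls contain at least $q+1$ patches that take part in no collision. All such patches have disjoint latent sets. By Lemma 1, any $t$ given rows are all crowded with probability at most $(C_3\delta^d)^{(q+1)t}$, where $C_3$ does not depend on $\delta$.

For $t=\lceil\beta K/4\rceil$, the probability of having $t$ crowded rows is at most
$$\binom Kt(C_3\delta^d)^{(q+1)t}\le\Big(\frac{4e\,(C_3\delta^d)^{q+1}}{(c_1\delta^d)^q}\Big)^t\le e^{-t},$$
provided $\delta$ is small enough.

Since $K\le m$, the three exceptional events have total probability at most $Ce^{-cK}$. Outside them, some full row is not crowded and has no colliding patch. Its large balls contain exactly $q$ patches, one in each small ball. All its points are anchored. ∎

### C.4 Upper bound in Theorem 3

Fix $x=\Phi(z)$. Put $\Delta=5A\Gamma s$ and $\bar K=\lfloor h^{-1/2}\rfloor$, with $\delta$ small enough that $\bar K\Delta\le1/A$.

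We will move each latent $z_j$ by $l_j\Delta$, for an integer $0\le l_j\le\bar K$. The move is upward if $z_j\le1/2$ and downward otherwise, so the image stays in $\Omega$.

Order $J$ arbitrarily. Let $I_j$ be the set of sites $i$ such that $j$ is the last element of $U_i$. Then $|I_j|\le A$. Call two latents *neighbors* if they lie in a common $U_i$. This graph has degree at most $A^2$.

For $1\le K\le\bar K$, call $j$ *$K$-flexible* if the following holds. For every choice of steps $l_{j'}\le\min(2AK,\bar K)$ at its neighbors, some $l_j\in\{1,\dots,K\}$ makes all patches at the sites of $I_j$ anchored.

*Step 1: flexibility is likely.* There is nothing to prove if $I_j$ is empty. Otherwise, fix the steps of the neighbors, and let $u_{l,i}$ be the patch at $i\in I_j$ when $l_j=l$. Say that two entries of this array *conflict* if they are within $2\Gamma s$ of each other.

By (H2), entries of one column are at least $5\Gamma s$ apart. So each entry conflicts with at most one entry per column, and each row conflicts with at most $A^2$ other rows.

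For $i\ne i'$, the differences $u_{l,i}-u_{l,i'}$ at distinct $l$ are also at least $5\Gamma s$ apart, again by (H2). So at most $A^2$ rows have an internal conflict.

We can therefore keep at least $(K-A^2)/(A^2+1)$ rows with no conflicts at all. Lemma 3 and a union bound over the steps of the neighbors give
$$\mathbb P(j\text{ is not }K\text{-flexible})\le(2AK+1)^{A^2}Ce^{-cK}\le C'e^{-c'K}.\tag{6}$$

*Step 2: slowly varying search ranges.* Let $E$ be the event that all latents are $\bar K$-flexible. Since $|J|\le Am$, Eq. 6 gives $\mathbb P(E^c)\le Cme^{-c\bar K}\le Ch^2$.

On $E$, let $K_j^0$ be the least $K\ge1$ such that $j$ is $K'$-flexible for all $K\le K'\le\bar K$. If $K_j^0>1$, then $j$ is not $(K_j^0-1)$-flexible. Hence $\mathbb E[(K_j^0)^2;E]\le C$ by Eq. 6.

Using the graph distance between latents, define
$$K_j=\Big\lceil\max_{j'}\,(2A)^{-\operatorname{dist}(j,j')}K^0_{j'}\Big\rceil .$$
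Then $K_j^0\le K_j\le\bar K$, and neighbors satisfy $K_{j'}\le2AK_j$. At most $A^{2t}$ latents lie at distance $t$ from $j$, so
$$\mathbb E[K_j^2;E]\le C\sum_{t\ge0}A^{2t}(2A)^{-2t}\le C .$$

*Step 3: construction of the mosaic.* On $E$, start with all steps equal to zero and choose $l_j\le K_j$ in the order of $J$. When $j$ is reached, its neighbors have steps at most $\min(2AK_j,\bar K)$. Since $j$ is $K_j$-flexible, we can anchor every patch in $I_j$. Later choices leave these patches unchanged.

The final image has all its patches anchored. By Lemma 2 and (H1), there is a stable mosaic $y$ with
$$|y_i-x_i|\le s+A\Delta\sum_{j\in U_i}K_j .$$
Thus $\mathbb E[\,|y-x|^2;E]\le CNh^2$. On $E^c$, take $y$ to be a training image, so that $|y-x|^2\le CN$. This also contributes at most $CNh^2$. ∎

## Appendix D. Optimal representation gap

A *coordinate* is a pair (site, channel), and the distance between coordinates is that between their sites. A patch has $\omega=\nu w$ coordinates. By (H4), each patch of a test image has a density between $A^{-\omega}$ and $A^\omega$.

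### D.1 The optimal dimension

A *clique* is a set $Q\subset W$ that contains $0$ and has diameter at most $r$. The sites seen from every site of $Q$ form the set $O_Q=\bigcap_{i\in Q}(i+W)$, and $Q\subset O_Q\subset W$.

**Lemma 4.** *The number in Eq. 4 satisfies*
$$d^*=\max_{Q\text{ clique}}\frac{2\nu|Q|}{2+\nu(w-|O_Q|)}.$$

*Proof.* Replacing $Q$ by its bounding box leaves $O_Q$ unchanged. A box with sides $q_l+1$, where $0\le q_l\le r$, has $|O_Q|=\prod_l(2r+1-q_l)$. The ratio is linear-fractional in each $q_l$, so it is maximized with every $q_l\in\{0,r\}$. If $j$ of them equal $r$, the ratio is
$$\frac{2\nu(r+1)^j}{2+\nu(2r+1)^{k-j}\big[(2r+1)^j-(r+1)^j\big]}.$$
By convexity, the bracket is at least $(r+1)^j-1$. The ratio is therefore at most $\nu$ whenever $\nu(2r+1)^{k-j}\ge2$, and in particular when $j<k$. The cases $j=0$ and $j=k$ give Eq. 4. ∎

The same bound gives $d^*=\nu$ when $\nu\ge2$. When $\nu=1$, we have $d^*>1$ exactly if $w<3\kappa-2$, that is, if $k=1$ or $(k,r)=(2,1)$. This yields the table of Section 4.4.

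### D.2 Construction of the dataset

Let $M=2^b$, with $b\ge1$ an integer. Fix a power of two $\gamma$ with $\omega\gamma^2<1/4$. Define
$$\mathbb G_0=2^{-b}\mathbb Z\cap[0,1],\qquad\mathbb B=\{0,2^{-b},\dots,\tfrac14,\tfrac12,1\},\qquad\mathbb G_t=\mathbb B\cup(\mathbb G_0\cap t\mathbb Z),$$
where $t$ is any power of two. The grids $\mathbb G_t$ shrink as $t$ grows.

For $v\in\mathbb G_0$, let $\bar v$ be the smallest element of $\mathbb B$ that is at least $v$. Let $o(v)$ be the odd integer such that $v/o(v)$ is a power of two, with $o(0)=1$. If $v\in\mathbb G_t$ and $t>0$, then $o(v)\le\max(1,v/t)$.

A patch $\varphi\in\mathbb G_0^\omega$ is *admissible* if
$$\varphi_j\in\mathbb G_{\gamma\bar\varphi_i}\quad\text{whenever }|i-j|>r .$$
Let $\mathcal A$ be the set of admissible patches, and let $\mathcal A_M$ consist of those with $\prod_jo(\varphi_j)\le M$. Two properties follow from the definition.

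- Central coordinates occur in no admissibility constraint.
- Shifting a member of $\mathcal A_M$, cropping it to $W$ and padding with zeros gives a member of $\mathcal A_M$.

There are at most $M(1+\log M)^{\omega-1}$ tuples of $\omega$ positive integers with product at most $M$. At most $b+2$ elements of $\mathbb G_0$ share a value of $o$. Hence $|\mathcal A_M|\le CMb^{2\omega}$.

The $n$ images contain at least $cm$ disjoint grid cells of side $4r+1$. Take the largest $b$ with $CMb^{2\omega}\le cm$. We may assume that $m$ is large, since the upper bound is trivial otherwise. Then
$$M\ge c\,m/(\log m)^{2\omega}.\tag{7}$$

Place each member of $\mathcal A_M$ in the middle of its own cell, and set all remaining pixels to zero. The patterns are separated by at least $2r$ zeros, so a window meets at most one of them. The set of training patches is therefore exactly $\mathcal A_M$.

### D.3 Exact reproduction of central pixels

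**Lemma 5.** *Let $u\in\mathbb G_0^\omega$ have positive coordinates, and let $t$ be a power of two with*
$$t\ge C_0M^{-1/d^*}\prod_iu_i^{-1/2},\qquad C_0=(4/\gamma)^\omega .$$
*If the central coordinates of $u$ lie in $\mathbb G_t$, then every point of $\mathcal A_M$ nearest to $u$ has the same center as $u$.*

*Proof.* Let $a$ be a point of the larger set $\mathcal A$ nearest to $u$.

*Step 1: rounding.* To *round $a$ at scale $s$*, keep each coordinate that lies in $\mathbb G_s$. Replace each other $a_j$ by whichever of its two neighbors in $\mathbb G_s$ is closer to $u_j$.

No $\bar a_j$ increases, because $\mathbb B\subset\mathbb G_s$. Each coordinate stays in every grid that contained it, because the grids are nested. So the result is admissible.

Each term $(u_j-a_j)^2$ increases by at most $s^2$. Indeed, it decreases unless $u_j$ lies between the two neighbors, which are at most $s$ apart.

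*Step 2: $a$ has the same magnitudes as $u$.* We claim that
$$u_i/2<\bar a_i<2u_i\quad\text{for every }i.\tag{8}$$
If $a_i>\bar u_i$, replacing $a_i$ by $\bar u_i$ gives a closer admissible patch. Thus $\bar a_i\le\bar u_i<2u_i$.

For the other inequality, let $s$ be the largest power of two with $s\le u_i$, and suppose $a_i\le s/2$. Round $a$ at scale $\gamma s$, then set coordinate $i$ to $s$. The result is admissible. The squared distance to $u$ drops by at least $s^2/4$ in coordinate $i$, and grows by at most $\omega\gamma^2s^2<s^2/4$ in the others. This contradicts the choice of $a$. So $\bar a_i\ge s>u_i/2$.

*Step 3: a rounding of $a$ fits the budget.* Let $a'$ be the rounding of $a$ at scale $\gamma t$. Put
$$t_j=\max\big(\{t\}\cup\{u_i:|i-j|>r\}\big).$$
By Step 1 and Eq. 8, we have $a'_j<2u_j$, and $a'_j\in\mathbb G_s$ for some $s\ge\gamma t_j/2$. Hence
$$\prod_jo(a'_j)\le C_0\prod_j\max(1,u_j/t_j).\tag{9}$$

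Suppose that $t<1$; the case $t\ge1$ is treated at the end. For $t\le s<1$, let $S_s=\{j:t_j\le s<u_j\}$. Two coordinates $j,j'\in S_s$ are at distance at most $r$, since otherwise $s<u_{j'}\le t_j\le s$. Their sites, together with $0$, thus form a clique $Q$.

Any coordinate $i$ whose site lies outside $O_Q$ is farther than $r$ from some $j\in S_s$. It satisfies $u_i\le t_j\le s$. By Lemma 4,
$$|S_s|\le\nu|Q|\le\frac{d^*}2\big(2+\#\{i:u_i\le s\}\big).$$
Integrating over $s$ gives
$$\sum_j\log\max(1,u_j/t_j)=\int_t^1|S_s|\frac{ds}s\le d^*\log\frac1t+\frac{d^*}2\sum_i\log\frac1{u_i}\le\log\frac M{C_0}.$$
The last inequality uses the hypothesis on $t$ and $d^*\ge1$. By Eq. 9, $a'\in\mathcal A_M$.

*Step 4: the center is exact.* Let $\varphi\in\mathcal A_M$ be nearest to $u$, and let $j$ be a central coordinate. Replacing $\varphi_j$ by $u_j$ gives a member of $\mathcal A$. Therefore
$$|u-a|^2+(u_j-\varphi_j)^2\le|u-\varphi|^2\le|u-a'|^2\le|u-a|^2+\omega\gamma^2t^2,$$
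and so $|u_j-\varphi_j|<t/2$.

Suppose that $\varphi_j\ne u_j$. We show that $o(u_j)\le o(\varphi_j)$. This is clear if $u_j\in\mathbb B$. Otherwise $u_j=lt$ for an integer $l\ge1$, and $\varphi_j/t$ is a non-integer dyadic number greater than $l-1/2$. Then
$$o(\varphi_j)\ge2\varphi_j/t>2l-1\ge l\ge o(u_j).$$
Replacing $\varphi_j$ by $u_j$ thus gives a strictly closer member of $\mathcal A_M$, a contradiction.

If $t\ge1$, then $\mathbb G_t=\mathbb B$ and $o(u_j)=1$. The same replacement applies directly. ∎

### D.4 Upper bound in Theorem 4

Let $x\in\Omega$ have positive coordinates, and let $\Pi_i$ be the product of the coordinates of $P_ix$. Let $t_i$ be the smallest power of two with $t_i\ge C_0M^{-1/d^*}\Pi_i^{-1/2}$. Note that $t_i\ge2^{-b}$.

Round each channel of $x_i$ upward into $\mathbb G_{t_i}$, and call the resulting image $y$. Since $y\ge x$ coordinatewise, Lemma 5 applies to $P_iy$ with $t=t_i$. So $y$ is a stable mosaic. With $\varepsilon=M^{-2/d^*}$,
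$$|y_i-x_i|^2\le C\min(1,\varepsilon/\Pi_i).$$

Now let $x$ be a random test image. The event that some coordinate of $P_ix$ is below $\varepsilon$ has probability at most $C\varepsilon$. Its complement contributes at most $C\varepsilon\log^\omega(1/\varepsilon)$ to the expectation. By Eq. 7,
$$\mathcal R_n^*\le CM^{-2/d^*}(\log M)^\omega\le Cm^{-2/d^*}(\log m)^{5\omega}.\qquad∎$$

### D.5 Lower bound in Theorem 4

Fix any dataset. By Eq. 3, its gap is at least $cI$, where
$$I=\int_{[0,1]^\omega}\operatorname{dist}(u,\Sigma)^2\,du .$$
Let $Q$ attain the maximum in Lemma 4, and put $O=O_Q$. Define $\delta$ by
$$m\,(22\omega^2\delta)^{\nu|Q|}=\tfrac14 .\tag{10}$$
Let $\mathcal T$ be the set of translates of the training images, so $|\mathcal T|\le m$. For each $i$, the training patches are exactly the restrictions $z_{i+W}$ with $z\in\mathcal T$.

*Step 1: a set on which nearest neighbors are stable.* For $a\in(\mathbb R^\nu)^O$, put
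$$\ell_z(a)=\langle a,z_O\rangle-\tfrac12|z_O|^2,\qquad\psi(a)=\max_{z\in\mathcal T}\ell_z(a).$$
Let $z(a)$ be the first maximizer in a fixed order. It is a translate nearest to $a$ on $O$.

Let $\rho=2\sqrt\omega\,\delta$, and sum the second differences of $\psi$ over the coordinate directions:
$$S(a)=\sum_j\big[\psi(a+\rho e_j)+\psi(a-\rho e_j)-2\psi(a)\big].$$
Along a line in direction $e_j$, the function $\psi$ is convex with slopes in $[0,1]$. The $j$-th term is thus nonnegative, and its integral along that line is at most $\rho^2$. By Markov's inequality, the set
$$\mathcal G=\{a\in[0,1]^{\nu|O|}:S(a)\le2\omega\rho^2\}$$
has measure at least $1/2$.

*Step 2: a wrong center keeps $\Sigma$ away.* Let $a\in\mathcal G$, $z=z(a)$ and $i\in Q$. Suppose that
$$\|a_i-z_i\|_\infty>11\omega^2\delta .\tag{11}$$
Complete $a$ to a patch $(a,v)$ on $i+W$, where $v$ is within $\delta$ of the restriction of $z$ to $(i+W)\setminus O$. We claim that $\operatorname{dist}((a,v),\Sigma)\ge\delta$.

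Let $(a',v')$ be within $\delta$ of $(a,v)$, and let $z'\in\mathcal T$ be nearest to it on $i+W$. Comparing $z'$ with $z$ gives $|a'-z'_O|^2\le|a'-z_O|^2+4\delta^2$. Equivalently, $\ell_{z'}(a')\ge\ell_z(a')-2\delta^2$. With $\zeta=\|z'_O-z_O\|_\infty$, it follows that
$$\ell_{z'}(a)\ge\psi(a)-2\delta^2-\sqrt\omega\,\delta\zeta .$$
Choose a signed coordinate vector $e$ with $\langle e,z'_O-z_O\rangle=\zeta$. Then
$$8\omega^2\delta^2\ge S(a)\ge\ell_{z'}(a+\rho e)+\ell_z(a-\rho e)-2\psi(a)\ge\sqrt\omega\,\delta\zeta-2\delta^2 .$$
Hence $\zeta\le10\omega^2\delta$.

All training patches nearest to $(a',v')$ therefore have centers within $10\omega^2\delta$ of $z_i$ in the maximum norm. By Eq. 11, $a'_i$ is strictly farther than that from $z_i$. So $(a',v')\notin\Sigma$, which proves the claim.

*Step 3: counting.* By Eq. 10, the points $a$ of the cube at which Eq. 11 fails for every $i\in Q$ have measure at most $1/4$. So for some $i\in Q$, Eq. 11 holds on a subset of $\mathcal G$ of measure at least $1/(4|Q|)$.

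For each $a$ in this subset, the completions $v$ of Step 2 that lie in the unit cube have measure at least $c\delta^{\nu(w-|O|)}$. Therefore
$$I\ge c\,\delta^{2+\nu(w-|O|)}\ge c\,m^{-(2+\nu(w-|O|))/(\nu|Q|)}=c\,m^{-2/d^*}.\qquad∎$$

## Appendix E. Sampling error

Let $f^p(y,\sigma)=\mathbb E[X\mid X+\sigma\eta=y]$ be the unconstrained population denoiser. Since $p$ is stationary, $f^\infty(y,\sigma)_i$ is the posterior mean of $X_i$ when only the sites in $i+W$ are observed. We write $y^*$ for the coordinatewise projection of $y$ onto $[0,1]$.

### E.1 Stability of the population flows

The constants in this subsection do not depend on $r$.

**Lemma 6.** *Let $F$ be $f^\infty$ or $f^p$. Under the posterior that defines $F_i$,*
$$\mathbb E|X_i-y_i^*|\le C\min(\sigma,1).\tag{12}$$
*Moreover,*
$$\partial_iF_i+\sum_{j\ne i}|\partial_jF_i|\le\begin{cases}1+C\sqrt\sigma,&\sigma\le1,\\ C/\sigma^2,&\sigma\ge1,\end{cases}\tag{13}$$
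$$\|f^\infty-f^p\|_\infty\le C\theta^{r/2}\min(1,\sqrt\sigma).\tag{14}$$

*Proof.* For an observed site $j$, differentiation gives $\partial_jF_i=\operatorname{Cov}(X_i,X_j)/\sigma^2$. For other sites the derivative is zero. Dobrushin comparison, applied to conditioning on $X_j$, gives $|\operatorname{Cov}(X_i,X_j)|\le C\theta^{|i-j|}$. This proves Eq. 13 for $\sigma\ge1$, where Eq. 12 is trivial.

Let $\sigma\le1$. Let $\gamma_j$ be the law $\mathcal N(y_j,\sigma^2)$ conditioned on $[0,1]$, and put $\xi_j=(X_j-y_j^*)/\sigma$. Under $\gamma_j$, the variable $|\xi_j|$ is stochastically dominated by the modulus of a standard Gaussian. Also $\operatorname{Var}\xi_j\le1$, since conditioning a Gaussian on an interval does not increase its variance.

For distinct observed $i,j$, the posterior law of $(X_i,X_j)$ has a density with respect to $\gamma_i\otimes\gamma_j$ whose logarithm is $C$-Lipschitz. This holds given all other pixels by Eq. 5, and it is preserved by averaging. Up to normalization, this density is $1+O(\sigma(|\xi_i|+|\xi_j|))$.

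Consequently Eq. 12 holds, and the first two moments of $(\xi_i,\xi_j)$ are within $O(\sigma)$ of those under $\gamma_i\otimes\gamma_j$. Thus $\partial_iF_i\le1+C\sigma$. For $j\ne i$,
$$|\partial_jF_i|\le C\min\big(\sigma,\theta^{|i-j|}\sigma^{-2}\big)\le C\sqrt\sigma\,\theta^{|i-j|/6}.$$
Summing over $j$ proves Eq. 13.

The posteriors that define $f^\infty_i$ and $f^p_i$ have the same single-site factors on $i+W$. Their means differ by at most $C\theta^r$ by Dobrushin comparison, and by at most $C\sigma$ by Eq. 12. This gives Eq. 14. ∎

Let $y'$ follow the flow of $F$. Let $y$ follow the flow of a denoiser that is within $\varepsilon(\sigma)$ of $F$, in the maximum norm, along the trajectory $y$. Put $\chi=\|y-y'\|_\infty$. By Eq. 13, its upper derivative in $\tau=\log(T/\sigma)$ is at most $(-1+C\sigma^{-2})\chi+\varepsilon$ for $\sigma\ge1$, and at most $C\sqrt\sigma\,\chi+\varepsilon$ for $\sigma\le1$. Grönwall's inequality gives, for $\sigma\le1$,
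$$\|y_\sigma-y'_\sigma\|_\infty\le\frac CT\|y_T-y'_T\|_\infty+C\int_\sigma^T\frac{\varepsilon(s)}{s\max(1,s)}\,ds .\tag{15}$$

### E.2 Error of the empirical denoiser

The constants in this subsection may depend on $r$. Put $\beta=3\sqrt{\log m}$.

**Lemma 7.** *With probability at least $1-C/m$, the following holds for all $\sigma>0$ and all $y$ with $\|y-y^*\|_\infty\le\beta\sigma$:*
$$\|f(y,\sigma)-f^\infty(y,\sigma)\|_\infty\le Cm^{-1/w}(\log m)^2.$$

*Proof.* Let $\pi$ be the law of a patch. Its density is bounded above and below by positive constants. Let $\hat\pi$ be the empirical law of the training patches, and put $\lambda=(\log m)^{k+1}/m$.

*Step 1: boxes.* Color the sites with $O(\log^km)$ colors so that windows of one color are at distance at least $C\log m$ from each other.

The density of a patch given all other pixels is a bounded function of a bounded number of surrounding pixels. By Dobrushin comparison, its density given any other patches of the same color is at most $1+1/m$ times its marginal density. So the joint law of the training patches of one color is at most $e$ times the product law.

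Apply Bernstein's inequality to each color and sum over colors. Take a union bound over the axis-parallel boxes with corners in $m^{-1}\mathbb Z^W$, and sandwich any other box between two of these. With probability at least $1-C/m$,
$$|\hat\pi(F)-\pi(F)|\le C\big(\sqrt{\lambda\,\pi(F)}+\lambda\big)\tag{16}$$
for all indicators $F$ of boxes.

Now let $F=\prod_jF_j(x_j)$, where each $F_j$ takes values in $[0,1]$ and has intervals as superlevel sets. Then $F$ is an average of indicators of boxes, so Eq. 16 extends to it by Jensen's inequality.

*Step 2: large noise.* Put $u=P_iy$, $s=\min(\sigma,1)$ and $\rho=\beta\lambda^{1/w}$. On $[0,1]^W$, define
$$K(x)=e^{-(|x-u|^2-|u^*-u|^2)/2\sigma^2},\qquad F_\pm(x)=\frac{(x_0-u_0^*)_\pm}{s}\,K(x).$$
These functions have the product form above, and
$$f(y,\sigma)_i=u_0^*+s\,\frac{\hat\pi(F_+)-\hat\pi(F_-)}{\hat\pi(K)} .$$
The same formula with $\pi$ gives $f^\infty(y,\sigma)_i$.

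We have $K\ge c$ where $\|x-u^*\|_\infty\le s/\beta$, so $\pi(K)\ge c(s/\beta)^w$. By Eq. 12, $\pi(F_\pm)\le C\pi(K)$. If $s\ge C_1\rho$ with $C_1$ large, Eq. 16 therefore gives
$$|f_i-f_i^\infty|\le Cs\sqrt{\lambda/\pi(K)}\le Cs(\rho/s)^{w/2}\le C\rho,$$
because $w\ge3$.

*Step 3: small noise.* Suppose $s<C_1\rho$. If $s=1$, then $|f_i-f_i^\infty|\le1<C_1\rho$. We may thus assume $\sigma=s$.

By Eq. 16, some training patch lies within $C\lambda^{1/w}$ of $u^*$. It lies within $\varrho=C_2\beta\rho$ of $u$, for some $C_2\ge C_1$. In Eq. 1, the patches farther than $2\varrho$ from $u$ have total normalized weight at most $me^{-3\varrho^2/2\sigma^2}\le1/m$. Hence $|f_i-u_0^*|\le2\varrho+1/m$. By Eq. 12, $|f_i^\infty-u_0^*|\le C\rho$.

In all cases the error is at most $C\beta\rho$. Since $k+1\le w$, this is at most $Cm^{-1/w}(\log m)^2$. ∎

### E.3 Proof of Theorem 5

With probability at least $1-2/m$, the seed satisfies $\|\eta\|_\infty\le\beta$. Along the flow of any denoiser $F$ with values in $[0,1]^N$,
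$$\frac d{d\sigma}\frac{y_i-1}\sigma=\frac{1-F_i}{\sigma^2}\ge0,\qquad\frac d{d\sigma}\frac{-y_i}\sigma=\frac{F_i}{\sigma^2}\ge0 .$$
So $|y_i-y_i^*|/\sigma$ does not increase as $\sigma$ decreases, and it stays at most $|\eta_i|$. Lemma 7 therefore applies along the whole empirical trajectory. Eq. 15 with $F=f^\infty$ gives the first inequality.

For the second, draw $X\sim p$ independently of $\eta$ and $\mathbb D$. Let $y^p$ follow the flow of $f^p$ from $X+T\eta$. The monotonicity above and Eq. 12 give $|dy_i^p/d\sigma|\le|\eta_i|+C$. Thus $y^p_\sigma$ converges to some $X^*$, and
$$\|y^p_\sigma-X^*\|_\infty\le(\|\eta\|_\infty+C)\sigma .$$
The limit is independent of $\mathbb D$. It has law $p$, because $y^p_\sigma$ has the law of $X+\sigma\eta$.

Finally, $\|y^\infty_T-y^p_T\|_\infty\le1$. Eqs. 14 and 15 give $\|y^\infty_\sigma-y^p_\sigma\|_\infty\le C(T^{-1}+\theta^{r/2})$. Adding the two bounds completes the proof. ∎

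## Appendix F. Limitations

**Model assumptions.** We analyze the exact minimizer over all denoisers with a fixed receptive field and circular padding, sampled in continuous time. Its agreement with trained networks is an empirical finding of Kamb and Ganguli (2025), who let the receptive field vary with the noise level. We report no experiments.

**Constants.** We determine exponents and do not obtain leading constants. Our constants are uniform in the image size but may grow rapidly with the receptive field. Theorems 4 and 5 carry logarithmic factors.

**Scope.** Theorem 4 is proved on the pixel cube and concerns coverage only. Its datasets are not designed to reproduce the data distribution. Theorem 5 requires weak dependence and a positive final noise level, on which its bound depends logarithmically.
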